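# Early-Learning Regularization Is Bayes Consistent without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-learning regularization (ELR) rewards a classifier for agreeing with a running average of its own past outputs. In experiments, this keeps neural networks from fitting false labels. We prove such a guarantee for the gradient-flow version of ELR on wide ReLU networks with $C$ classes and inputs of fixed dimension. The input distribution is arbitrary. The label noise may depend on the input, provided that the most likely label leads the runner-up by more than an explicit amount, which is zero when the regularization coefficient is at least $C-1$. As the sample size grows, with the learning rate of the last layer suitably large and that of the hidden layers small, the predictions converge to the Bayes classifier on both test and training inputs, uniformly over all times after the first averaging window. The result covers spectrally normalized networks of any depth with constant learning rates, and unnormalized networks with explicit decay schedules. The proof rests on a monotonicity formula, which shows that the lag of the running average acts as a ridge penalty on a calibrated margin loss. We also show that the growth rate of the logits recovers the noise rate as a function of the input, and that ELR without the running average can fail even on clean labels.

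## 1 Introduction

Neural networks can fit arbitrary labels [27], but they tend to learn the structure shared by the examples first [1]. Liu, Niles-Weed, Razavian and Fernandez-Granda [21] turned this observation into an algorithm. Their method, early-learning regularization (ELR), keeps a running average $t$ of the output probabilities $p$ on each example and adds $\lambda\log(1-\langle p,t\rangle)$ to the cross entropy. Their theorem concerns *unregularized* training of a linear model on two Gaussian clusters. They leave open both the dynamics of ELR and the extension to nonlinear models.

It is not clear that ELR should work indefinitely. Its targets forget the early phase exponentially fast, its loss is nonconvex and unbounded below, and it reinforces wrong predictions as well as correct ones. It might only postpone memorization, or let an initial error spread. We show that, in the setting described below, neither happens. Our contributions are as follows.

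- In Section 3 we prove that ELR is Bayes consistent *uniformly over an infinite training horizon*. The theorem concerns gradient flow on wide multiclass ReLU networks in fixed dimension, under an explicit scaling of the learning rates. The only assumption on the data is a pointwise gap between the two most likely labels. For $\lambda\ge C-1$ it just excludes ties.
- In Section 4 we derive a monotonicity formula for the ELR flow, valid for every dataset. It identifies the margin loss and the ridge penalty that ELR controls implicitly.
- In Section 5 we show that both ingredients of ELR are needed. Without the regularizer, sufficiently wide networks with slow hidden layers memorize every label. Without the running average, the error can stay arbitrarily close to $1/2$ on a noiseless binary problem.

## 2 Related Work

*Early stopping* is the best understood defense against label noise. Li, Soltanolkotabi and Oymak [20] analyze it for clustered data. The result closest to ours is that of Ji, Li and Telgarsky [18], who prove that early-stopped shallow ReLU networks are consistent on arbitrary binary problems with bounded inputs. Drews and Kohler [10] prove consistency for deep regression networks after a prescribed number of steps. These guarantees concern a selected iterate. Ours holds for all late iterates simultaneously, although the weights diverge. Unlike [18], we give no rate and we exclude ties.

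*Interpolation* can be harmless for high-dimensional mixtures [12] and for suitable kernels [5]. In fixed dimension, Haas et al. [15] show that overfitting with ReLU kernels is inconsistent in regression, and they restore consistency by changing the activation function. *Explicit regularization* toward the initialization reduces wide networks to kernel ridge regression [16]. Noise variables with an implicit sparsity bias have been analyzed in a linear model [22]. ELR has no penalty on the weights and does not change the network.

*Self-training* provably improves accuracy in mixture models [9, 13, 17]. Those analyses do not cover the coupling between a network and its temporal ensemble [19]. We know of no earlier consistency theorem for ELR.

Our proof borrows several ideas. Lyu and Li [23] use homogeneity to show that a normalized margin is monotone under cross-entropy training. The perfect square in our formula resembles those of Giga and Kohn [14] and Weiss [26]. The early phase is treated by the relative-energy method of Dafermos [7], and the last step is a calibration argument in the sense of [3].

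## 3 Consistency at all training times

The training set consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$. The label $y\in\{0,1\}^C$ is one-hot, with $C\ge2$. The input has an arbitrary distribution on
$$\mathcal X=\{x\in\mathbb R^d:|x|=1,\ x_d>0\},\qquad d\ge 2.$$
Any input in $\mathbb R^{d-1}$ takes this form once we append a constant coordinate and normalize. We write $\mathbb E_n$ for the training average, and $\mathbb E$ and $\mathbb P_x$ for expectation and probability over a fresh example.

Let $\eta(x)=\mathbb E[y\mid x]$, and let $\eta_{(1)}(x)\ge\eta_{(2)}(x)$ be its two largest entries. The Bayes classifier is $c^*(x)=\arg\max_c\eta_c(x)$. The *noise rate* is $\nu(x)=1-\eta_{(1)}(x)$. We fix $\lambda\ge1$ and assume that, almost surely,
$$\eta_{(1)}(x)-\eta_{(2)}(x)>\Gamma(\lambda,C):=\left(\sqrt{\lambda\,\tfrac{C-2}{C-1}}-\sqrt{\lambda-1}\right)_+^2.\tag{1}$$

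We have $\Gamma=0$ when $\lambda\ge C-1$, and in particular for all binary problems. The values used in [21] for symmetric noise on CIFAR-10 and CIFAR-100 give $\Gamma(3,10)<0.048$ and $\Gamma(7,100)<0.034$. If the clean label is a function of $x$ and is replaced by a uniformly random label with probability $\Delta$, then (1) holds in both cases for $\Delta\le95\%$.

The network has $D$ hidden layers of width $m$, and logits
$$u(x)=Vh_W(x),\qquad h_W(x)=\sigma\big(\widehat W_D\,\sigma(\cdots\sigma(\widehat W_1x))\big),$$
where $\sigma$ is the ReLU and $\widehat W_l$ is either $W_l$ or its spectral normalization [24]. Initially $V=0$, and the entries of the $W_l$ are independent $\mathcal N(0,2/m)$ variables, independent of the data. With $p=\operatorname{softmax}(u)$, the ELR loss is
$$\mathcal L=\mathbb E_n\,\ell(p,t,y),\qquad \ell(p,t,y)=-\langle y,\log p\rangle+\lambda\log(1-\langle p,t\rangle).\tag{2}$$

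Training starts at time $s=1$ and follows
$$V'=-\tau(s)\nabla_V\mathcal L,\qquad W'=-\varepsilon(s)\nabla_W\mathcal L,\qquad t_i'=p_i-t_i,\qquad t_i(1)=0.\tag{3}$$
The targets are held fixed when the gradients are taken. This is the continuous-time, full-batch form of Algorithm 1 in [21]. For target momentum $\beta$, one unit of time is one averaging window of $1/(1-\beta)$ steps, and $\tau$ is the step size of the last layer divided by $1-\beta$.

We treat three settings, with parameters $\tau,\varepsilon,s_*>0$.

| Setting | Depth | $\widehat W_l$ | $\tau(s)$ | $\varepsilon(s)$ | $\omega$ |
|---|---|---|---|---|---|
| I | any $D$ | $W_l/\lVert W_l\rVert_{\rm op}$ | $\tau$ | $\varepsilon$ | $1$ |
| II | $D=1$ | $W_l$ | $\tau\min(1,s_*/s)$ | $\varepsilon\min(1,s_*/s)$ | $\varepsilon s_*^2$ |
| III | any $D$ | $W_l$ | $\tau$ | $\varepsilon\min(1,s_*/s)^3$ | $\varepsilon s_*^2$ |

The distribution and $\lambda,C,d,D$ stay fixed as $n\to\infty$, while
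$$m\to\infty,\qquad\tau\to\infty,\qquad\varepsilon\to0,\qquad \tau\omega^D=o\big(n^{2/(d+1)}\big),\qquad \omega\to\infty\ \text{ in II and III}.\tag{4}$$
For example, $\tau=n^{1/(d+1)}$, $\varepsilon=1/\log n$ and $s_*=\log n$ satisfy (4) for every distribution. There is no upper limit on the width.

Let $u_s$ be the logits at time $s$, and let $\hat c_s(x)$ be a class that maximizes $u_s(x)$. For $w\in\mathbb R^C$, let $g(w)$ be the difference between its two largest entries, and set $\bar g(w)=\min(g(w),1)$.

**Theorem 1.** *Assume $\lambda\ge1$, (1) and (4). In each of Settings I–III, the following limits hold in probability.*

- ***No memorization at any time:***
$$\sup_{s\ge2}\left[\mathbb P_x\big(\hat c_s(x)\ne c^*(x)\big)+\frac1n\sum_{i=1}^n\mathbf 1\{\hat c_s(x_i)\ne c^*(x_i)\}\right]\to0 .$$
- ***Recovery of the noise rate:*** *for every sequence $s_n\to\infty$,*
$$\sup_{s\ge s_n}\mathbb E\,|\hat\nu_s(x)-\nu(x)|\to0,\qquad\text{where}\quad\hat\nu_s(x)=\lambda\,\frac{1-\bar g(u_s(x)/s)}{2-\bar g(u_s(x)/s)} .$$

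In particular, suppose that $c^*(x)$ is the clean label. Then, at every time $s\ge2$, the network predicts the clean label on all but a vanishing fraction of the training set, including the mislabeled examples.

The guarantee does not come from training coming to rest. The second statement shows that the logit gap keeps growing linearly in $s$, so the weights diverge. In Settings I and II the learning rate of every layer has infinite integral. In Setting III this is true only of the last layer.

The proof, given in Appendix A, has two parts. On any bounded time interval, the network follows an ordinary differential equation that acts separately at each input. Under (1), this equation selects the Bayes class, and it brings a certain functional close to its smallest possible value. The functional is essentially nonincreasing for the rest of training. Since it bounds both a calibrated loss and the complexity of $u_s/s$, the accuracy reached during early learning cannot be lost.

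## 4 Methodology

The statements in this section are deterministic. They hold for every dataset and every $\lambda\ge1$, and are proved in Appendix B.

### 4.1 Gradient analysis

For one example, put $B=1-\langle p,t\rangle$ and $\pi_c=p_c(1-t_c)/B$. Then $\pi$ is a probability vector, and the gradient formula in Lemma 2 of [21] can be written as
$$F:=-\nabla_u\ell=y+(\lambda-1)p-\lambda\pi,\qquad \zeta:=\nabla_t\ell=-\lambda p/B.\tag{5}$$
We measure the confidence of the target by $b$, and introduce a convex function $\rho$ on $(-\infty,2)$:
$$b=-\log(1-|t|^2),\qquad\rho(v)=-\log(1-v/2),\qquad K_0=\lambda(\log C+2).$$

**Lemma 2.** *If $t'=p-t$ and $t(1)=0$, then $b'\le1$ and*
$$\langle\zeta,t'\rangle\le-\lambda\rho'(b')\,b',\qquad-\ell\le\langle F,u\rangle+\lambda\rho'(b')\,b+K_0 .$$

The first inequality says that averaging dissipates the loss, like a friction acting on $b$. The second is an approximate Euler identity. The same factor $\rho'(b')$ appears in both, which makes the next theorem possible.

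### 4.2 A monotonicity formula

**Theorem 3.** *Consider a differentiable network, or one of the networks in Section 3. Suppose that its parameter blocks follow $\theta_j'=-\tau_j(s)\nabla_{\theta_j}\mathcal L$, with targets as in (3). Let $\mathcal B$ be a set of $k\ge1$ blocks, in each of which the logits are positively homogeneous of degree one. Suppose that, on some time interval, $\tau_j(s)$ is proportional to $s^{-(2-2/k)}$ for each $j\in\mathcal B$. Define*
$$\Phi(s)=\frac{\mathcal L+K_0}{s}+\lambda\,\mathbb E_n\,\rho(b/s)+\sum_{j\in\mathcal B}\frac{\|\theta_j\|^2}{2k\,\tau_j(s)\,s^2}.\tag{6}$$
*Then, almost everywhere on that interval,*
$$s\Phi'(s)\le-\sum_{j\in\mathcal B}\frac1{\tau_j}\Big\|\theta_j'-\frac{\theta_j}{ks}\Big\|^2-\sum_{j\notin\mathcal B}\frac{\|\theta_j'\|^2}{\tau_j}.\tag{7}$$

Taking $\mathcal B=\{V\}$, the theorem applies whenever the last layer is linear and has a constant learning rate, whatever the rates of the other layers.

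### 4.3 The implicit objective

Define the margin loss
$$\Lambda(w,y)=\max_cw_c-\langle y,w\rangle-\lambda\big[\bar g(w)-\rho(\bar g(w))\big],\tag{8}$$
and let $\Lambda^*(\nu)=\min_{0\le v\le1}\{\nu v-\lambda[v-\rho(v)]\}$.

**Lemma 4.**

(i) *Along the flow, every example satisfies $(\ell+K_0)/s+\lambda\rho(b/s)\ge\Lambda(u/s,y)\ge-\lambda$.*

(ii) *Let $\eta$ be a probability vector with a unique largest entry, at $c^*$, and suppose that $\nu=1-\eta_{(1)}<\lambda/2$. Put $r=(\lambda-2\nu)/(\lambda-\nu)$. For every $w$,*
$$\Lambda(w,\eta)-\Lambda^*(\nu)\ge\tfrac\lambda8\,(\bar g(w)-r)^2 .$$
*If a class other than $c^*$ maximizes $w$, the left side is at least $\chi(\eta):=\Lambda^*(1-\eta_{(2)})-\Lambda^*(\nu)>0$.*

For $\mathcal B=\{V\}$, the nonincreasing quantity $\Phi$ therefore bounds
$$\mathbb E_n\Lambda(u_s/s,y)+\frac1{2\tau}\|V/s\|^2 .$$
This is a ridge-penalized risk for the normalized network. Its ridge coefficient $1/\tau$ equals $1-\beta$ divided by the step size, and it does not decay during training.

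## 5 The need for regularization and for temporal ensembling

The following results are proved in Appendix C.

**Proposition 5.** *Suppose that the distribution of $x$ has no atoms, and set $\lambda=0$ in any of Settings I–III, with $\tau,\omega\ge1$. There are $m_n$ and $\varepsilon_n>0$ such that the following holds whenever $m\ge m_n$ and $\varepsilon\le\varepsilon_n$. With probability at least $1-1/n$, the network predicts the observed label of every training example at all sufficiently large times.*

Such widths and learning rates are allowed by (4). The protection in Theorem 1 is therefore due to the regularizer.

**Proposition 6.** *Consider Setting II under (4), with $C=2$ and $\lambda>2$, but replace each target $t_i$ by the current output $p_i$. For every $q\in(0,1/2)$ there is a distribution with noiseless labels for which, with probability tending to one, the test error equals $q$ at all times $s>1$.*

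With the running average, Theorem 1 gives vanishing error on the same distribution. This is a theoretical counterpart of the sharp loss of accuracy reported in [21] for $\beta=0$.

## 6 Discussion and Future Work

In our setting, ELR preserves the outcome of early learning forever, because the lag of its targets limits the complexity of the normalized network.

The analysis has limits. It concerns gradient flow in fixed dimension and gives no rate. The assumption $\varepsilon\to0$ keeps the features nearly fixed during the early phase, although not afterwards. We do not treat unnormalized networks with constant learning rates in all layers, and we do not know whether the network can fail when (1) is violated. Extensions to stochastic gradient descent, and to the two-network variant ELR+, are natural next steps.

## 7 Broader Impact

These results support the use of ELR when no clean validation set is available to choose a stopping time. They guarantee recovery of the most likely annotation. If annotators are systematically wrong on some inputs, ELR will learn that error.

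## References

[1] D. Arpit et al. A closer look at memorization in deep networks. ICML, 2017.

[2] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

[4] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.

[5] F. Boncoraglio and L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.

[6] Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.

[7] C. Dafermos. The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.*, 1979.

[8] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.

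[9] R. Das et al. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.

[10] S. Drews and M. Kohler. Analysis of the expected $L_2$ error of an over-parametrized deep neural network estimate learned by gradient descent without regularization. arXiv:2311.14609, 2023.

[11] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[12] S. Frei, N. Chatterji and P. Bartlett. Benign overfitting without linearity. COLT, 2022.

[13] S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[14] Y. Giga and R. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. *Comm. Pure Appl. Math.*, 1985.

[15] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

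[16] W. Hu, Z. Li and D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.

[17] A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining: an analysis via approximate message passing. arXiv:2505.15195, 2025.

[18] Z. Ji, J. Li and M. Telgarsky. Early-stopped neural networks are consistent. NeurIPS, 2021.

[19] S. Laine and T. Aila. Temporal ensembling for semi-supervised learning. ICLR, 2017.

[20] M. Li, M. Soltanolkotabi and S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.

[21] S. Liu, J. Niles-Weed, N. Razavian and C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020. arXiv:2007.00151.

[22] S. Liu, Z. Zhu, Q. Qu and C. You. Robust training under label noise by over-parameterization. ICML, 2022.

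[23] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[24] T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.

[25] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[26] G. Weiss. A homogeneity improvement approach to the obstacle problem. *Invent. Math.*, 1999.

[27] C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## A Theoretical analysis of early-learning regularization

We prove Theorem 1 in three stages. Section A.2 studies a reference equation at a single input. Section A.3 shows that the network follows this equation on bounded time intervals. Section A.4 extends the guarantee to all later times. The auxiliary Lemmas 10–12 are proved in Section A.5 and do not depend on Sections A.2–A.4.

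### A.1 Notation and setup

Matrix norms are Frobenius norms unless marked otherwise, and $\operatorname{Ent}$ denotes Shannon entropy. The letter $K$ denotes a positive constant that may change between lines. It depends only on $\lambda,C,d,D$ and, when a horizon $T$ is fixed, on $T$. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability, uniformly over the times considered.

Gradients are computed by backpropagation. We allow any value in $[0,1]$ for $\sigma'(0)$, any subgradient of the operator norm, and convex combinations of the resulting Jacobians. A solution of (3) is a locally absolutely continuous curve that satisfies the resulting inclusion almost everywhere. Along such a curve, the chain rule holds at almost every time with every admissible Jacobian [4]. Euler's identity holds for $V$ and for each unnormalized layer, since $\sigma'(z)z=\sigma(z)$. Our estimates apply to every solution.

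The chain rule gives
$$\mathcal L'=-\mathcal D+\mathbb E_n\langle\zeta,t'\rangle,\qquad\mathcal D=\|V'\|^2/\tau(s)+\|W'\|^2/\varepsilon(s).\tag{9}$$
The entries of each target are nonnegative and sum to $1-e^{1-s}$. On $[1,T]$ we thus have $B\ge e^{1-T}$, $|\zeta|\le K$ and $\mathcal L\ge-K$. It follows that $\int_1^T\mathcal D\le K$.

Local solutions exist because the inclusion is upper semicontinuous with nonempty compact convex values [2]. They extend to all times by the bound on $\int\mathcal D$. In Setting I the gradient is orthogonal to $W_l$, so $\|W_l\|$ is conserved and the normalization remains defined.

At initialization, $\|W_1\|_{\rm op}\to\sqrt2$ and $\|W_l\|_{\rm op}\to2\sqrt2$ for $l\ge2$, in probability [25]. We work on the event that all these norms lie in $[1,3]$.

Fix $T$. In Settings II and III we have $s_*\to\infty$, so the learning rates are constant on $[1,T]$ for large $n$. The bound on $\int\mathcal D$ and the Cauchy–Schwarz inequality then give, for $s\le T$,
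$$\|V(s)\|^2\le K\tau(s-1),\qquad\sup_x|h_{W(s)}(x)|\le K,\qquad\sup_x|h_{W(s)}(x)-h_{W(1)}(x)|\le K\sqrt\varepsilon.\tag{10}$$

In Settings I and III, $\Phi$ denotes (6) with $\mathcal B=\{V\}$. In Setting II we use $\mathcal B=\{V\}$ for $s<s_*$, and $\mathcal B=\{V,W\}$ for $s\ge s_*$.

### A.2 The dynamics at a single input

Fix a probability vector $\eta$, and number the classes so that $\eta_1$ is its largest entry. We use the convention $0\log0=0$. The first lemma solves the minimization in $p$ for a fixed target.

**Lemma 7.** *Let $t\ge0$ satisfy $\sum_ct_c\le1$ and $t_1=\max_ct_c<1$. There is a unique $\mu>0$ such that*
$$\kappa_c:=\mu(1-t_c)-(\lambda-1)>0\ \text{ for all }c,\qquad\sum_c\eta_c/\kappa_c=1 .$$
*It extends smoothly to a neighborhood of $(\eta,t)$. The probability vector $\bar p_c=\eta_c/\kappa_c$ satisfies*
$$\mu=\frac{\lambda}{1-\langle\bar p,t\rangle},\qquad F(\bar p,t,\eta)=0,\qquad\frac1C\le\kappa_1\le1,\qquad\kappa_1\le\kappa_c\le\mu.$$
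*If $\sum_ct_c\le1-e^{1-T}$, then every positive probability vector $p$ satisfies*
$$\ell(p,t,\eta)-\ell(\bar p,t,\eta)\ge|p-\bar p|^2/K.\tag{11}$$

*Proof.* On $\mu>(\lambda-1)/(1-t_1)$, the sum $\sum_c\eta_c/\kappa_c$ decreases from $\infty$ to $0$ with negative derivative. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

The identity $\langle\bar p,\kappa\rangle=1$ gives the formula for $\mu$. Then (5) reads $F_c=\eta_c-\bar p_c\kappa_c=0$. The same identity gives $\kappa_1=\min_c\kappa_c\le1$, and $\bar p_1\le1$ gives $\kappa_1\ge\eta_1\ge1/C$.

For (11), put $Z=\langle p,\kappa\rangle$ and $\tilde p_c=p_c\kappa_c/Z$. Since $1-\langle p,t\rangle=(Z+\lambda-1)/\mu$, the left side of (11) equals
$$\mathrm{KL}(\eta\,\|\,\tilde p)-\log Z+\lambda\log\frac{Z+\lambda-1}{\lambda}.$$
By concavity of the logarithm and Pinsker's inequality, this is at least $|\eta-\tilde p|^2/2$. Now consider the map that divides a probability vector entrywise by $\kappa$ and renormalizes. It sends $\tilde p$ to $p$ and $\eta$ to $\bar p$. It is $K$-Lipschitz because $1/C\le\kappa_c\le\lambda e^{T-1}$. ∎

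Now suppose that $\eta$ satisfies (1). Define the *reference trajectory* by
$$\bar t'=\bar p(\eta,\bar t)-\bar t,\qquad\bar t(1)=0.\tag{12}$$
Whenever $\bar t_1$ is the largest entry of $\bar t$, Lemma 7 gives
$$\bar p_1-\bar p_j\ge(\eta_1-\eta_j)/\kappa_1\ge\eta_1-\eta_j>0\qquad(j\ne1).\tag{13}$$
So $\bar t_1$ remains the largest entry, and the solution exists for all time. By smoothness and compactness, the first two time derivatives of $\bar t,\bar p,\mu,\kappa$ are bounded on $[1,T]$, uniformly in $\eta$.

Bars denote quantities evaluated along (12). In particular,
$$\bar\ell=\operatorname{Ent}(\eta)+\sum_c\eta_c\log\kappa_c+\lambda\log(\lambda/\mu),\qquad\bar\ell(1)=\operatorname{Ent}(\eta),\qquad\bar\ell'=\langle\bar\zeta,\bar t'\rangle.\tag{14}$$
The last identity holds because the contribution of $\bar p'$ is $-\langle\kappa,\bar p'\rangle+\mu\langle1-\bar t,\bar p'\rangle=(\lambda-1)\sum_c\bar p_c'=0$.

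**Proposition 8.** *Under (1), we have $\nu<\lambda/2$, and*
$$\bar\phi(s):=(\bar\ell+K_0)/s+\lambda\rho(\bar b/s)\to\Lambda^*(\nu)\qquad\text{as }s\to\infty.$$
*Moreover, $\bar\phi$ is bounded uniformly in $s$ and $\eta$.*

*Proof.* Put $\lambda_C=\lambda(C-2)/(C-1)$. The inequality of arithmetic and geometric means gives
$$\gamma\Big(\frac{\lambda_C}{1+\gamma}-(\lambda-1)\Big)\le\Gamma\qquad\text{for all }\gamma\ge0.\tag{15}$$
Taking $\gamma=1$ and using (1), we get $1-(\eta_{(1)}-\eta_{(2)})<\lambda-\lambda_C/2$. Hence
$$\nu\le\frac{C-1}{C}\big(1-(\eta_{(1)}-\eta_{(2)})\big)<\frac\lambda2 .$$

*Step 1: limit points.* We claim that $\bar t$ converges to the vertex $e_1$. Put $A=1-|\bar p|^2$, $B=1-\langle\bar p,\bar t\rangle$ and $G=1-|\bar t|^2$. By (14),
$$\big(\bar\ell+\tfrac\lambda2\bar b\big)'=\lambda\Big(\frac AB-\frac BG\Big).$$
Since $2B=A+G+|\bar p-\bar t|^2$, we have $B^2\ge AG$. The derivative is therefore nonpositive, and negative unless $\bar p=\bar t$.

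Suppose that $\bar t$ has a limit point $z\ne e_1$. Then $z$ is a probability vector with $z_1=\max_cz_c<1$. The function $\bar\ell+\lambda\bar b/2$ is a smooth function of the target near $z$, so its values along the trajectory decrease to a finite limit. If $\bar p(\eta,z)\ne z$, each passage near $z$ would lower it by a fixed amount. Hence $\bar p(\eta,z)=z$, which means that
$$\eta_c=z_c\big(\mu(1-z_c)-(\lambda-1)\big),\qquad\mu=\lambda/(1-|z|^2).$$

Let $j\ne1$ index the second largest entry of $z$, and let $\gamma=z_1-z_j$. Then
$$1-z_1-z_j\le(1-z_1)\frac{C-2}{C-1},\qquad1-|z|^2\ge1-z_1^2-z_j(1-z_1)=(1-z_1)(1+\gamma).$$
By (15),
$$\eta_1-\eta_j=\gamma\big(\mu(1-z_1-z_j)-(\lambda-1)\big)\le\Gamma .$$
This contradicts (1) and proves the claim.

*Step 2: growth rate.* Since $\mu(1-\bar t_1)=\lambda-1+\kappa_1\ge1/C$, we have $\mu\to\infty$. Thus $\kappa_j/\mu\to1$ for $j\ne1$, and consequently $\bar p_1\to1$ and $\kappa_1\to\eta_1$. It follows that
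$$\mu(1-\bar t_1)\to\lambda-\nu,\qquad\mu(1-\bar p_1)=\sum_{j\ne1}\eta_j\mu/\kappa_j\to\nu .$$
Therefore
$$\big(-\log(1-\bar t_1)\big)'=1-\frac{1-\bar p_1}{1-\bar t_1}\to\frac{\lambda-2\nu}{\lambda-\nu}=r .$$

Since $1-\bar t_1\le G\le2(1-\bar t_1)$, both $\bar b/s$ and $(\log\mu)/s$ tend to $r$. By (14), $\bar\ell/s\to(\nu-\lambda)r$. So $\bar\phi\to\nu r-\lambda[r-\rho(r)]$. This equals $\Lambda^*(\nu)$, because $r$ is the stationary point of the convex function that defines $\Lambda^*$.

The uniform bound follows from (14), from $0\le\bar b\le s$, and from $1/C\le\kappa_c\le\mu\le\lambda e^{s-1}$. ∎

### A.3 The network follows the reference trajectory

We attach to each input $x$ the reference trajectory for $\eta(x)$. For a training example, write
$$\delta p=p-\bar p,\qquad\delta t=t-\bar t,\qquad R^2=|\delta p|^2+|\delta t|^2.$$

**Proposition 9.** *For every fixed $T\ge2$,*
$$\sup_{2\le s\le T}\mathbb E_nR^2=o_P(1),\qquad\Phi(T)\le\mathbb E\,\bar\phi(T)+o_P(1).$$

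*Proof.* *Step 1: the initial layer.* Let $\alpha=\tau^{-1/2}$ and $s_1=1+\alpha$. We first show that
$$\mathcal L(s_1)\le\mathbb E\operatorname{Ent}(\eta)+o_P(1).\tag{16}$$
Let $\mathrm{CE}(\cdot)$ denote the empirical cross entropy of a logit function. Fix $a\in(0,1)$ and put $\psi=\log((1-a)\eta+a/C)$. This function is bounded, and
$$\mathrm{CE}(\psi)\le\mathbb E\operatorname{Ent}(\eta)-\log(1-a)+o_P(1).$$
By Lemma 12 and (10), with probability tending to one there is a matrix $\xi$, of norm bounded independently of $n$, such that $\mathbb E_n|\xi h_{W(s)}-\psi|\le a$ for all $s\le T$.

On $[1,s_1]$ the targets have mass at most $\alpha$, so $F=y-p+O(\alpha)$. By (10), $|u|\le K\tau^{1/4}$, so $\alpha|u|\to0$. Convexity of the cross entropy in the logits now gives
$$\frac{d}{ds}\frac{\|V-\xi\|^2}{2\tau}=\mathbb E_n\langle F,u-\xi h_W\rangle\le\mathrm{CE}(\xi h_W)-\mathrm{CE}(u)+o(1).\tag{17}$$
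We integrate, and use that the cross entropy is $2$-Lipschitz in the logits:
$$\frac1\alpha\int_1^{s_1}\mathrm{CE}(u_s)\,ds\le\mathrm{CE}(\psi)+2a+\frac{\|\xi\|^2}{2\tau\alpha}+o(1).$$
Here $\tau\alpha\to\infty$. By (9), every $s\in[1,s_1]$ satisfies $\mathcal L(s_1)\le\mathcal L(s)+K\alpha\le\mathrm{CE}(u_s)+K\alpha$. Since $a$ is arbitrary, (16) follows.

*Step 2: the residuals vanish weakly.* Let $\psi(s,x)\in\mathbb R^C$ be deterministic, bounded, measurable, and Lipschitz in $s$ uniformly in $x$. We claim that
$$\int_1^T\big|\mathbb E_n\langle F(p,t,\eta),\psi\rangle\big|\,ds=o_P(1).\tag{18}$$
Since $F$ is bounded, a piecewise constant approximation in time reduces the claim to functions $\psi$ that do not depend on $s$. We have $F(p,t,\eta)=F(p,t,y)+\eta-y$, and $\mathbb E_n\langle\eta-y,\psi\rangle=o_P(1)$ by the law of large numbers.

For any matrix $\xi$, the flow gives $\mathbb E_n\langle F(p,t,y),\xi h_W\rangle=\langle\xi,V'\rangle/\tau$. Together with $\int\mathcal D\le K$ and (10), this yields
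$$\int_1^T\big|\mathbb E_n\langle F(p,t,y),\psi\rangle\big|\,ds\le K\Big(\|\xi\|\tau^{-1/2}+\|\xi\|\sqrt\varepsilon+\mathbb E_n|\xi h_{W(1)}-\psi|\Big).$$
Lemma 12 and (4) now prove (18).

*Step 3: a relative energy.* For a constant $M$ chosen below, define
$$\mathcal E=\mathcal L-\mathbb E_n\big[\bar\ell+\langle\bar\zeta,\delta t\rangle\big]+M\,\mathbb E_n|\delta t|^2 .$$
By (14) and (16), $\mathcal E(s_1)\le o_P(1)$.

We next bound $\mathcal E$ from below. By Lemmas 10 and 11,
$$\mathcal L-\mathbb E_n\ell(p,t,\eta)=\mathbb E_n\langle\eta-y,u\rangle=o_P(1)$$
uniformly on $[1,T]$. The regularization term has bounded derivatives on the convex set where $p$ is a probability vector and $t\ge0$ has mass at most $1-e^{1-T}$. Hence (11), applied at $\bar t$, gives
$$\ell(p,t,\eta)-\bar\ell-\langle\bar\zeta,\delta t\rangle\ge|\delta p|^2/K-K\big(|\delta p||\delta t|+|\delta t|^2\big).$$
For $M$ large enough, depending on $T$, we obtain
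$$\mathcal E\ge\mathbb E_nR^2/K-o_P(1).\tag{19}$$

*Step 4: its derivative.* Since $t'-\bar t'=\delta p-\delta t$, equations (9) and (14) give
$$\mathcal E'=-\mathcal D+\mathbb E_n\big[\langle\zeta-\bar\zeta,\bar t'\rangle-\langle\bar\zeta',\delta t\rangle+O(R^2)\big].\tag{20}$$
Put $\psi_c=-\kappa_c'/\kappa_c$, so that $\bar p_c'=\bar p_c\psi_c$. This function satisfies the hypotheses of Step 2, even where $\eta$ has zero entries. We claim that
$$\langle\zeta-\bar\zeta,\bar t'\rangle-\langle\bar\zeta',\delta t\rangle=\langle F(p,t,\eta),\psi\rangle+O(R^2).\tag{21}$$

To check this, write $B=\langle p,1-t\rangle$. The first-order variations of $B$ and of $\lambda/B$ are
$$\delta B=\langle\delta p,1-\bar t\rangle-\langle\bar p,\delta t\rangle,\qquad\delta\mu=-\lambda\,\delta B/\bar B^2 .$$
Likewise, $\bar B'=\langle\bar p',1-\bar t\rangle-\langle\bar p,\bar t'\rangle$ and $\mu'=-\lambda\bar B'/\bar B^2$.

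Since $\zeta=-(\lambda/B)p$, the left side of (21) equals
$$-\delta\mu\langle\bar p,\bar t'\rangle-\mu\langle\delta p,\bar t'\rangle+\mu'\langle\bar p,\delta t\rangle+\mu\langle\bar p',\delta t\rangle+O(R^2).$$
On the other side,
$$F_c(p,t,\eta)=-\kappa_c\,\delta p_c-\bar p_c\big(\delta\mu\,(1-\bar t_c)-\mu\,\delta t_c\big)+O(R^2),$$
and $\kappa'=\mu'(1-\bar t)-\mu\bar t'$. Therefore
$$\langle F,\psi\rangle=\mu'\langle\delta p,1-\bar t\rangle-\mu\langle\delta p,\bar t'\rangle-\delta\mu\langle\bar p',1-\bar t\rangle+\mu\langle\bar p',\delta t\rangle+O(R^2).$$
The first-order terms of the two sides differ by $\delta\mu\,\bar B'-\mu'\,\delta B=0$. This proves (21).

*Step 5: conclusion.* Integrating (20) and using (18) and (21), we obtain, uniformly for $s\in[s_1,T]$,
$$\mathcal E(s)+\int_{s_1}^s\mathcal D\le K\int_{s_1}^s\mathbb E_nR^2+o_P(1).$$
By (19) and Grönwall's inequality,
$$\sup_{[s_1,T]}\mathbb E_nR^2=o_P(1),\qquad\int_{s_1}^T\mathcal D=o_P(1),\qquad\mathcal E(T)\le o_P(1).$$
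The first and third bounds give $\mathcal L(T)\le\mathbb E\bar\ell(T)+o_P(1)$. The first also gives $\mathbb E_n\rho(b(T)/T)=\mathbb E\rho(\bar b(T)/T)+o_P(1)$. The second, combined with (10) at $s_1$, gives $\|V(T)\|^2/\tau=o_P(1)$. Substituting these into (6) completes the proof. ∎

### A.4 Memorization never occurs

*Proof of Theorem 1.* Fix $T\ge2$.

*Times $s\ge T$.* Let $w_s=u_s/s$. Lemma 4(i), Lemma 10 and Proposition 9 give
$$\sup_{s\ge T}\mathbb E_n\Lambda(w_s,y)\le\sup_{s\ge T}\Phi(s)\le\mathbb E\,\bar\phi(T)+o_P(1).\tag{22}$$

The loss $\Lambda(w,y)$ is the sum of $-\langle y,w\rangle$ and a Lipschitz function of $w$ that vanishes at zero. By Lemma 10 and (4), the supremum norm and the Lipschitz constant of $w_s$ are $o(n^{1/(d+1)})$, uniformly in $s$. Lemma 11 therefore shows that
$$\mathbb E_n\Lambda(w_s,y),\qquad\mathbb E_n\Lambda(w_s,\eta),\qquad\mathbb E\Lambda(w_s,\eta)$$
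agree up to $o_P(1)$, uniformly over all $s\ge1$.

Put $X_s(x)=\Lambda(w_s(x),\eta(x))-\Lambda^*(\nu(x))$, which is nonnegative by Lemma 4(ii). Then (22) gives
$$\sup_{s\ge T}\max\big(\mathbb EX_s,\ \mathbb E_nX_s\big)\le a_T+o_P(1),\qquad a_T:=\mathbb E\bar\phi(T)-\mathbb E\Lambda^*(\nu).\tag{23}$$
By Proposition 8 and bounded convergence, $a_T\to0$ as $T\to\infty$.

By Lemma 4(ii), for every $a>0$, the test and training disagreements with $c^*$ at times $s\ge T$ are each at most
$$\mathbb P_x\big(\chi(\eta(x))\le a\big)+a_T/a+o_P(1).\tag{24}$$
Since $\chi>0$ almost surely, the deterministic terms can be made arbitrarily small by choosing first $a$ and then $T$.

*Times $2\le s\le T$.* Proposition 9 gives $\sup_s\mathbb E_n|p-\bar p|^2=o_P(1)$. The same holds with $\mathbb E$ in place of $\mathbb E_n$. To see this, expand the square and apply Lemmas 10 and 11 with the weights $1$ and $\bar p_c(s_j,x)$, for a finite grid of times $s_j$. The term $|\bar p(s_j,x)|^2$ is handled by the law of large numbers. The error from the grid is arbitrarily small because $\bar p$ is uniformly Lipschitz in time.

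By (13), $\hat c_s(x)\ne c^*(x)$ implies $|p-\bar p|^2\ge(\eta_{(1)}-\eta_{(2)})^2/2$, which is positive almost surely. Both disagreements are therefore $o_P(1)$, uniformly on $[2,T]$. Together with (24), this proves the first statement.

*The noise rate.* The map $v\mapsto\lambda(1-v)/(2-v)$ is $\lambda$-Lipschitz on $[0,1]$ and sends $r$ to $\nu$. Lemma 4(ii) thus gives $|\hat\nu_s-\nu|^2\le8\lambda X_s$. The second statement follows from (23), since $s_n\ge T$ eventually for every $T$. ∎

### A.5 Additional lemmas

**Lemma 10.** *Work on the initialization event of Section A.1, with $\omega\ge1$. For all $s\ge1$, the function $u_s/s$ is bounded by $K\sqrt{\tau\omega^D}$ on $\mathcal X$ and is Lipschitz with the same constant. The function $\Phi$ is nonincreasing, except for one upward jump of size at most $K/\omega$ in Setting II. Here $K$ does not depend on any time horizon.*

*Proof.* It suffices for the first claim to bound $s^{-1}\|V\|\prod_l\|\widehat W_l\|_{\rm op}$. We have $\Phi(1)=\log C+K_0$. By Lemma 4(i), $\Phi$ is at least its penalty term minus $\lambda$.

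In Settings I and III, Theorem 3 with $\mathcal B=\{V\}$ therefore gives
$$\|V(s)\|\le K\sqrt\tau\,s,\qquad\int_1^\infty\frac{\|W'\|^2}{s\,\varepsilon(s)}\,ds\le K .$$
This settles Setting I. In Setting III we have $\int_1^\infty s\,\varepsilon(s)\,ds\le3\omega/2$. The Cauchy–Schwarz inequality gives $\|W(s)-W(1)\|\le K\sqrt\omega$, and so $\|W_l(s)\|_{\rm op}\le K\sqrt\omega$.

In Setting II, Euler's identity gives $\langle V,V'\rangle/\tau(s)=\langle W,W'\rangle/\varepsilon(s)$. This yields the balance relation (see [11])
$$\|W\|^2/\varepsilon=\|W(1)\|^2/\varepsilon+\|V\|^2/\tau,$$
where $\|W(1)\|^2\le9d$. For $s<s_*$, Theorem 3 with $k=1$ gives $\|V\|\le K\sqrt\tau\,s$, and hence $\|W\|^2\le K\omega$.

At $s_*$, the balance relation shows that $\Phi$ jumps by exactly $\|W(1)\|^2/(4\omega)$. For $s\ge s_*$, Theorem 3 with $k=2$ gives $\|V\|^2\le K\tau s_*s$ and $\|W\|^2\le K\varepsilon s_*s$. In both ranges, $\|V\|\|W\|/s\le K\sqrt{\tau\omega}$. ∎

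**Lemma 11.** *Let $f(x,y)$ be a fixed measurable function with $|f|\le1$. Let $S$ be the supremum of $|(\mathbb E_n-\mathbb E)[f(x,y)\varphi(x)]|$ over all $1$-Lipschitz $\varphi:\mathcal X\to[-1,1]$. The expected value of $S$ is at most $Kn^{-1/(d+1)}$.*

*Proof.* Partition $\mathcal X$ into $N\le Ka^{-(d-1)}$ measurable cells $Q_j$ of diameter at most $a$. Replacing $\varphi$ by a constant on each cell gives
$$S\le2a+\sum_j\big|(\mathbb E_n-\mathbb E)[f\mathbf 1_{Q_j}]\big|.$$
The expected value of the sum is at most $\sum_j\sqrt{\mathbb P_x(Q_j)/n}\le\sqrt{N/n}$. Take $a=n^{-1/(d+1)}$. ∎

**Lemma 12.** *As $m\to\infty$, the inner product $\langle h_{W(1)}(x),h_{W(1)}(x')\rangle$ converges in probability, for each pair $x,x'$, to a strictly positive definite kernel $\mathcal K(x,x')$. Moreover, let $\psi:\mathcal X\to\mathbb R^C$ be bounded and measurable, and let $a>0$. There is a constant $M$ such that, with probability tending to one, some matrix $\xi$ satisfies*
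$$\|\xi\|\le M,\qquad\mathbb E_n|\xi h_{W(1)}(x)-\psi(x)|\le a .$$

*Proof.* Apply the law of large numbers to each layer, conditionally on the preceding ones. As in [6, 8], the limit is a positive multiple of the $D$-fold composition of
$$k(z)=\pi^{-1}\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big),$$
evaluated at $\langle x,x'\rangle$. The multiple is $1$ in Settings II and III. In Setting I it comes from the limits of the operator norms.

We have $k(0)=1/\pi$, $k'(0)=1/2$, $k(1)=1$ and $k''(z)=1/(\pi\sqrt{1-z^2})$. The Taylor coefficients of $k$ are therefore nonnegative and summable, and the even ones are positive. Since $k'(0)>0$, the same is true of its compositions.

Let $\varsigma$ be a finite signed measure on $\mathcal X$ with $\iint\mathcal K\,d\varsigma\,d\varsigma=0$. Then $\int x^{\otimes2j}\,d\varsigma=0$ for every $j\ge0$. The sum of $\varsigma$ and its reflection through the origin thus annihilates all polynomials, and so it is zero. Since $\mathcal X$ and $-\mathcal X$ are disjoint, $\varsigma=0$.

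Taking $\varsigma$ to be discrete proves strict positive definiteness. Taking $\varsigma=f\,\mathbb P_x$ shows that the functions $\mathcal K(z,\cdot)$ span a dense subspace of $L^2(\mathbb P_x)$.

Choose a finite sum $\tilde\psi=\sum_jv_j\mathcal K(z_j,\cdot)$ with $\mathbb E|\tilde\psi-\psi|\le a/2$, and put $\xi=\sum_jv_jh_{W(1)}(z_j)^\top$. On the initialization event, both $\|\xi\|$ and $|\xi h_{W(1)}|$ are bounded independently of $n$. The initialization is independent of the data, so bounded convergence gives $\mathbb E_n|\xi h_{W(1)}-\tilde\psi|=o_P(1)$. The law of large numbers for $|\tilde\psi-\psi|$ finishes the proof. ∎

## B Proofs for Section 4

*Proof of Lemma 2.* Put $G=1-|t|^2$. Since $\langle t,p-t\rangle=G-B$, we have
$$b'=2-2B/G,\qquad\rho'(b')=\frac1{2-b'}=\frac G{2B}.$$
The identity $2B-G=1-|p|^2+|p-t|^2\ge0$ gives $b'\le1$. Also,
$$\langle p,p-t\rangle\ge\langle t,p-t\rangle=Gb'/2.$$
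Dividing by $B$ and using (5) proves the first inequality.

For the second, put $a_c=-\log(1-t_c)$, so that $\log p_c=\log\pi_c+a_c+\log B$. The entries of $F$ sum to zero, so $\langle F,u\rangle=\langle F,\log p\rangle$. Substituting (5) gives
$$-\ell=\langle F,u\rangle+(\lambda-1)\operatorname{Ent}(p)-\lambda\operatorname{Ent}(\pi)+\lambda\langle\pi,a\rangle.\tag{25}$$

Let $t_j$ be the largest entry of $t$. For $c\ne j$ we have $t_c\le1/2$, so $a_c\le\log2$. The bounds $t_j^2\le|t|^2\le t_j$ give $b\le a_j\le b+\log2$. The bound $|t|^2\le t_j^2+(1-t_j)^2$ gives $G\ge2t_j(1-t_j)$, and hence
$$t_j\pi_j\le t_j(1-t_j)/B\le\rho'(b').$$
Therefore
$$\langle\pi,a\rangle\le\pi_jb+\log2\le\rho'(b')\,b+(1-t_j)a_j+\log2\le\rho'(b')\,b+2 .$$
Inserting this into (25), with $\operatorname{Ent}(p)\le\log C$, proves the claim. ∎

*Proof of Theorem 3.* By Lemma 2, $0\le b/s<1$, so $\Phi$ is well defined. Let $Q$ be the last term in (6). Differentiating gives
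$$s\Phi'=\mathcal L'-\frac{\mathcal L+K_0}s+\lambda\,\mathbb E_n\big[\rho'(b/s)(b'-b/s)\big]+sQ'.$$
We bound the terms separately. The chain rule and the first inequality of Lemma 2 give
$$\mathcal L'\le-\sum_j\|\theta_j'\|^2/\tau_j-\lambda\,\mathbb E_n[\rho'(b')\,b'].$$

By Euler's identity, $\mathbb E_n\langle F,u\rangle=\langle\theta_j,\theta_j'\rangle/\tau_j$ for each $j\in\mathcal B$. Averaging over these blocks and using the second inequality of Lemma 2, we get
$$-\frac{\mathcal L+K_0}s\le\sum_{j\in\mathcal B}\frac{\langle\theta_j,\theta_j'\rangle}{k\tau_js}+\lambda\,\mathbb E_n[\rho'(b')\,b/s].$$

Finally, $\tau_js^2$ is proportional to $s^{2/k}$, so
$$sQ'=\sum_{j\in\mathcal B}\Big(\frac{\langle\theta_j,\theta_j'\rangle}{k\tau_js}-\frac{\|\theta_j\|^2}{k^2\tau_js^2}\Big).$$
The terms involving the parameters add up to the right side of (7). The remaining terms add up to
$$-\lambda\,\mathbb E_n\big[(\rho'(b')-\rho'(b/s))(b'-b/s)\big],$$
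which is nonpositive because $\rho$ is convex. ∎

*Proof of Lemma 4.* (i) We have $B\ge G/2=e^{-b}/2$, and also $B\ge1-\max_cp_c\ge e^{-g(u)}/2$. Moreover, $-\langle y,\log p\rangle\ge\max_cu_c-\langle y,u\rangle$. With $w=u/s$ and $v=b/s\in[0,1]$, this gives
$$\frac{\ell+K_0}s+\lambda\rho(v)\ge\max_cw_c-\langle y,w\rangle-\lambda\big[\min(v,g(w))-\rho(v)\big].$$
Since $0<\rho'\le1$ on $[0,1]$, the bracket is largest at $v=\bar g(w)$. Its value there is at most $1$. This proves both inequalities.

(ii) If class $j$ maximizes $w$, then, with $\bar g=\bar g(w)$,
$$\Lambda(w,\eta)\ge(1-\eta_j)\,\bar g-\lambda[\bar g-\rho(\bar g)].\tag{26}$$
The function $v\mapsto\nu v-\lambda[v-\rho(v)]$ has second derivative at least $\lambda/4$ on $[0,1]$, and its derivative vanishes at $r\in(0,1]$. Since $1-\eta_j\ge\nu$, the first claim follows. It also follows that $\Lambda^*(\nu)<0$.

If $j\ne c^*$, then (26) is at least $\Lambda^*(\nu_2)$, where $\nu_2=1-\eta_{(2)}>\nu$. Let $v$ attain $\Lambda^*(\nu_2)$. If $v=0$, then $\Lambda^*(\nu_2)=0>\Lambda^*(\nu)$. Otherwise, $\Lambda^*(\nu_2)\ge\Lambda^*(\nu)+(\nu_2-\nu)v>\Lambda^*(\nu)$. ∎

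## C Proofs for Section 5

*Proof of Proposition 5.* Fix $n$. The inputs are almost surely distinct, so by Lemma 12 their feature Gram matrix converges to an invertible matrix as $m\to\infty$. Hence there are $M\ge1$ and $m_n$ with the following property. For $m\ge m_n$, with probability at least $1-1/n$, the initialization event holds and some $\xi$ satisfies
$$\|\xi\|\le M,\qquad\mathrm{CE}(\xi h_{W(1)})\le1/(8n).$$

Take $T=1+4nM^2$. For small $\varepsilon$ the learning rates are constant on $[1,T]$. Since $\lambda=0$, the loss is nonincreasing, and (17) holds without its error term. Integrating it and using (10) gives
$$\mathcal L(T)\le\frac1{8n}+KM\sqrt\varepsilon+\frac{M^2}{2\tau(T-1)}.$$
For $\varepsilon$ small enough, this is less than $(\log2)/n$. At all times $s\ge T$, every example then has loss below $\log2$, so its observed label receives probability greater than $1/2$. ∎

*Proof of Proposition 6.* In Setting II we have $\mathcal K(x,x)=1$. Choose distinct points $x_+,x_-$, close enough that $\langle x_+,x_-\rangle\ge0$ and
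$$c:=(1-q)\mathcal K(x_+,x_-)-q>0.$$
Give $x_+$ mass $1-q$ and class 1. Give $x_-$ mass $q$ and class 2.

Let $f=u_1-u_2$. When $t=p$ and $C=2$, we have $\pi=(1/2,1/2)$. By (5), the residual at $x_\pm$ is $\frac12\varphi_\pm\cdot(1,-1)$, where
$$\varphi_\pm=\pm1+(\lambda-1)\tanh(f(x_\pm)/2).$$
Writing $W_j$ for the rows of $W$, the chain rule gives $f'(x)=\tau(s)\,\mathbb E_n[\Theta(x,x_i)\varphi_i]$, with
$$\Theta(x,x')=\langle h_W(x),h_W(x')\rangle+\frac\varepsilon{2\tau}\sum_j(V_{1j}-V_{2j})^2\,\sigma'(W_jx)\,\sigma'(W_jx')\,\langle x,x'\rangle .$$
This kernel is nonnegative on the two points at all times.

Fix $M$ such that $(\lambda-1)\tanh(cM/4)>1$, which is possible since $\lambda>2$. The residuals are bounded, so $\|V'\|\le K\tau\|W\|_{\rm op}$ and $\|W'\|\le K\varepsilon\|V\|$. On the interval $[1,1+M/\tau]$, it follows that $V$ stays bounded and $W$ moves by $O(\varepsilon/\tau)$. Thus $\Theta=\mathcal K+o_P(1)$ there. The fraction of training examples at $x_-$ is $q+o_P(1)$.

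With probability tending to one, the following therefore holds on this interval. Whenever both values $f(x_\pm)$ exceed a sufficiently small negative constant, both derivatives $f'(x_\pm)$ are at least $\tau c/2$. Starting from zero, both values increase, and they reach at least $cM/2$ by the end of the interval.

At that time $\varphi_+>0$ and $\varphi_->0$. Since $\Theta\ge0$, both values are nondecreasing for as long as these inequalities hold, so the inequalities hold forever. The network predicts class 1 at both points for all $s>1$, and its test error is $q$. ∎
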